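# The Lifetime of a Secret Seed in Locality Sensitive Hashing with Extended Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locality sensitive hashing can provide extended differential privacy for the angular distance at a cost that does not depend on the dimension. This guarantee assumes that the protected inputs are independent of the seed shared by all users. However, every published hash carries information about the seed, even if the seed itself is kept secret.

In this paper, we determine how many chosen-input queries a secret seed can survive. Suppose that hashes must determine cosine similarities to within $\alpha$ while keeping inputs at angular distance $r$ indistinguishable. In high dimension the answer is $\Theta(\alpha^4/r^6)$. More generally, we find the largest protected radius, up to absolute constants, as a function of the accuracy, the dimension and the number of queries. Our attack works against every stateless scheme, whatever the length of its seed and hashes, and needs only match/no-match answers. The optimum is attained by the LapLSH mechanism of Fernandes, Kawamoto and Murakami. In contrast, their LSHRR mechanism is broken by $O(1/r^3)$ queries.

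## 1 Introduction

*Extended differential privacy* (XDP) [8] requires that two inputs be harder to tell apart the closer they are. Fernandes, Kawamoto and Murakami [14] brought this notion to the angular distance in order to support *friend matching*, in which each user publishes a noisy hash of her profile and a service provider compares the hashes. Their mechanism LSHRR hashes the profile with random hyperplanes and then flips bits. Their mechanism LapLSH adds Laplace noise and then hashes. The guarantee they prove for LSHRR is free of the dimension, and LSHRR performs better in their experiments on high-dimensional data.

That guarantee is an average over the seed, i.e., the hyperplanes, and it concerns inputs chosen independently of the seed. One deployment suggested in [14] keeps the seed in tamper-resistant hardware. However, hashes are comparable only when they share a seed, so one seed is used many times, and independence is gradually lost.

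For example, an advertiser can open fake accounts and watch which of them are matched. From the results he may compute a small change to which the hash is unusually sensitive. A victim's hash would then show whether her profile has undergone this change, although XDP was meant to hide all small changes.

In this paper, we ask how many such queries a secret seed can survive. It is not clear in advance that there is any limit. Known attacks on sketches exploit their small size, whereas a private hash may be arbitrarily long, nonlinear and encrypted. We show that there is a limit, and that privacy and accuracy alone determine it.

**Contributions.** Let $n$ be the dimension, $q$ the number of queries, and $\alpha$ the error allowed in the cosine similarity.

- We prove that the largest radius that any scheme can protect, with expected privacy loss at most 1, is of the order of
$$R(n,q,\alpha)=\min\Big\{\alpha,\ \max\big\{\alpha^{2/3}q^{-1/6},\ \alpha^{1/2}n^{-1/4}\big\}\Big\}. \tag{1}$$
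For $(\xi,\delta)$-XDP with small $\delta$, the same holds up to a factor $O(\log(1/\delta))$.
- We give an efficient black-box attack that breaks every accurate scheme at radius $r\le\alpha$ with $O(\alpha^4/r^6)$ queries, once $n$ exceeds a constant times $\alpha^2/r^4$. It works even if hashes are never shown and are compared inside the trusted hardware.
- We show that LapLSH is optimal throughout this range, and that LSHRR is not. At a small constant accuracy and in high dimension, LapLSH survives $\Theta(r^{-6})$ queries, whereas LSHRR survives $O(r^{-3})$ however it is tuned.

The proofs are given in Appendix A.

## 2 Related Work

### 2.1 Extended DP and Privacy-Preserving LSH

The closest work is [14]. It analyzes LSHRR for a fixed seed in terms of the Hamming distance between hashes, and for a random seed in terms of the distance between inputs. For LapLSH it uses only the guarantee inherited from the Laplace mechanism. Our results are consistent with these theorems, since we consider a stronger adversary. Recent private search systems use LSHRR with a hash known to the server [10], or metric privacy on the sphere within a bounded radius [17].

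### 2.2 Private Random Projections

Noisy projections and their signs have been analyzed for a public matrix [19, 20]. Blocki et al. [4] obtain privacy from the secrecy of the matrix, and Hu et al. [16] observe that reusing a secret matrix leaks information about it. These works study particular mechanisms. To our knowledge, no earlier work bounds the number of queries for which an arbitrary similarity hash can remain private. Our privacy game follows the usual treatment of adaptively chosen inputs in DP; see, e.g., [18].

### 2.3 Adaptive Attacks

Hardt and Woodruff [15] showed that adaptive queries break the *correctness* of linear sketches. For sketches with $k$ rows, the number of queries needed is now known to be $\widetilde\Theta(k^2)$ [2, 9]. Boyle et al. [6] study adversarial correctness for general property-preserving hashes. These results concern compression. We attack *privacy* and assume neither compression nor linearity.

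Our proofs borrow several ideas. Signed sums of Gaussian probes are used in [2] and in gradient-free optimization [21]. Steering an input while it is being sampled underlies computational concentration of measure [13]. Our second adversary uses a tracing statistic in the style of [12]. Lemma 1 is related to lower bounds for adaptive sensing [3] and to the method of mixtures [1].

## 3 Preliminaries

The input domain $\mathcal X$ is the unit sphere in $\mathbb R^n$, where $n\ge2$. A nonzero vector used as an input is first normalized. The *angular distance* $d_\theta(x,x')$ is the angle between $x$ and $x'$ divided by $\pi$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $D_{\rm KL}$ for the Kullback–Leibler divergence in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 LSH-based Privacy Mechanisms

Let the seed $G$ be a $\kappa\times n$ matrix of independent standard normal entries. The random-projection hash [7] is $H(x)=\operatorname{sign}(Gx)\in\{\pm1\}^\kappa$. For fixed $x,x'$, the Hamming distance $d_{\mathcal V}(H(x),H(x'))$ is binomial with parameters $\kappa$ and $d_\theta(x,x')$.

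**Definition 1 (LSHRR and LapLSH [14]).** Let $\varepsilon>0$. *LSHRR* outputs $H(x)$ with each sign flipped independently with probability $1/(1+e^\varepsilon)$. *LapLSH* outputs $H(x+Z)$, where $Z\in\mathbb R^n$ has density proportional to $e^{-\varepsilon\|z\|}$.

### 3.2 Matching Schemes

**Definition 2 (Scheme and accuracy).** A *scheme* consists of a random seed $\omega$, a randomized hash $A_\omega$ on $\mathcal X$, and a randomized comparator $\mathsf{Cmp}_\omega$ that maps two hashes to a real number. It is stateless: every call uses the same seed and fresh independent coins. It is *$\alpha$-accurate* if for all fixed $x,x'\in\mathcal X$,
$$\Pr\big[\,|\mathsf{Cmp}_\omega(A_\omega(x),A_\omega(x'))-\langle x,x'\rangle|\ge\alpha\,\big]\le0.01,$$
where the probability is over the seed and the coins.

Seeds and hashes may lie in arbitrary standard Borel spaces. In particular, the seed may contain cryptographic keys. Accuracy is required only on inputs that are independent of the seed.

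## 4 Privacy against Chosen-Input Queries

**Modeling the Adversary.** A *$(q,r)$-adversary* does not see $\omega$, but makes at most $q$ adaptive calls to $A_\omega$ and $\mathsf{Cmp}_\omega$. Once, at a time of his choice, he also submits a *challenge* $(x_0,x_1)$ with $d_\theta(x_0,x_1)\le r$ and receives $A_\omega(x_b)$ for a hidden bit $b$. Let $P_b$ be the distribution of his view, which consists of his coins and all answers.

**Definition 3 (Privacy against $q$ queries).** A scheme is

- *$(q,r)$-private* if $D_{\rm KL}(P_0\|P_1)\le1$ for every $(q,r)$-adversary;
- *$(q,r,\delta)$-private* if $P_0[\mathcal S]\le e\,P_1[\mathcal S]+\delta$ for every $(q,r)$-adversary and every event $\mathcal S$.

It provides *$(\xi,\delta)$-XDP against $q$ queries* if $P_0[\mathcal S]\le e^{\xi(r)}P_1[\mathcal S]+\delta$ for every $r$, every $(q,r)$-adversary and every event $\mathcal S$.

The first notion bounds the expected privacy loss, as in mean-concentrated DP [11] and its extension in [14]. The last one, for $q=0$, is the seed-averaged XDP of [14]. It implies $(q,r,\delta)$-privacy whenever $\xi(r)\le1$.

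**The Optimal Radius.** Our main result is as follows, where $R=R(n,q,\alpha)$ is defined in (1).

**Theorem 1 (Optimal radius).** *Let $n,q\ge2$ and $0<\alpha\le1/8$.*

1. *No $\alpha$-accurate scheme is $(q,CR)$-private. None is $(q,CR,\delta)$-private for $\delta\le cR^2/\alpha^2$.*
2. *For suitable $\kappa$ and $\varepsilon$, LapLSH is $\alpha$-accurate and $(q,cR)$-private. If $0<\delta<1$, $\ell=\ln(3/\delta)$ and $n\ge4\ln(3(q+1)/\delta)$, then it is also $(q,\,c\min\{R/\sqrt\ell,1/\ell\},\,\delta)$-private.*

For $n\ge\alpha^{-2}$ there are thus three regimes.

| Number of queries | Order of the optimal radius |
|---|---|
| $q\le\alpha^{-2}$ | $\alpha$ |
| $\alpha^{-2}\le q\le\alpha n^{3/2}$ | $\alpha^{2/3}q^{-1/6}$ |
| $q\ge\alpha n^{3/2}$ | $\alpha^{1/2}n^{-1/4}$ |

The proof shows that LapLSH attains the last radius even with a public seed. Hence, after $\alpha n^{3/2}$ queries, keeping the seed secret gains at most a constant factor.

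## 5 An Attack on All Schemes

**Theorem 2 (Universal attack).** *There is an absolute constant $C_1\ge2$ with the following property. Let $0<r\le\alpha\le1/8$, and suppose that*
$$n\ge C_1\frac{\alpha^2}{r^4},\qquad q\ge C_1\frac{\alpha^4}{r^6},\qquad \delta\le\frac{r^2}{C_1\alpha^2}.$$
*Then no $\alpha$-accurate scheme is $(q,r)$-private or $(q,r,\delta)$-private.*

**Construction of the Attack.** Let $K$ be a large absolute constant and $\Gamma=\alpha/r$. Put
$$m=\lceil K^2\Gamma^2/r^2\rceil,\quad J=\lceil K^4\Gamma^4/r^2\rceil,\quad \tau=K\Gamma^2/J,\quad T=4\alpha,\quad t_j=jT/J. \tag{2}$$
All inputs lie in a fixed subspace $\mathbb R^m\subseteq\mathbb R^n$.

To *test* a vector $z$ against a hash $y$, we compute $\mathsf{Cmp}_\omega(A_\omega(z),y)$. The result is $+1$ (a match) if this value exceeds $2\alpha$, and $-1$ otherwise. A test costs two queries.

Given a hash $y$ and a path $(B_t)$ in $\mathbb R^m$, the *descent* starts from $u_0=0$ and does the following for $j=1,\dots,J$:

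1. Put $a_j=B_{t_j}+u_{j-1}$ and draw $Z_j\sim\mathcal N(0,I_m)$.
2. Test $a_j+\sqrt{1-t_j}\,Z_j$ against $y$, with result $\phi_j$.
3. Put $u_j=u_{j-1}-\tau\phi_jZ_j$.

The attack runs the descent with a standard Brownian motion $B$ and with $y=A_\omega(B_1)$.

**Overview of the Analysis.** As $t$ grows from $0$ to $T$, the vector $B_t+\sqrt{1-t}\,Z$ turns from a stranger to $B_1$ into a friend of $B_1$. The shift $u_j$ is a stochastic gradient step that tries to keep the probability of a match low. If it succeeds, the adversary obtains a friend $X$ and a nearby vector $X+u_J$ that is not matched. This violates the privacy of $X$.

The descent can fail only if its gradient is strongly correlated with $B_1-B_t$. But at time $t$ the descent knows this increment only through $y$. A second adversary can then estimate the gradient and use it to trace a small component of the input behind $y$. So one of the two users being compared loses her privacy.

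Both adversaries treat hashes as opaque handles. They use $O(mJ)$ arithmetic operations and Gaussian samples, and their distinguishing events are thresholds on a single number. The attack therefore does not rely on unbounded computation.

## 6 Privacy Analyses of LapLSH and LSHRR

### 6.1 Optimality of LapLSH

Put $s=\varepsilon^2/n^2$, which is roughly the signal-to-noise ratio of $x+Z$. We equip LapLSH with the seed-independent comparator
$$\mathsf{Cmp}(y,y')=M\cos\big(\pi\,d_{\mathcal V}(y,y')/\kappa\big),\qquad M=1+n(n+1)/\varepsilon^2 .$$

**Proposition 1 (Accuracy of LapLSH).** *Let $\alpha\le1/8$. LapLSH is $\alpha$-accurate if*
$$\frac1{ns}+\frac1{ns^2}+\frac{(1+1/s)^2}{\kappa}\le c\,\alpha^2 .$$

The hash depends only on the projection of $x+Z$ to the row space of $G$. The adversary therefore needs a direction with a large projection to that space. The next lemma limits how fast he can find one.

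**Lemma 1 (Adaptively chosen directions).** *Let $\kappa\le n/2$, and let $U$ be a uniformly random $\kappa\times n$ matrix with orthonormal rows. Fix $\sigma_1,\dots,\sigma_q>0$. An algorithm adaptively chooses unit vectors $x_t$, observes $Ux_t+\sigma_t\zeta_t$ with independent $\zeta_t\sim\mathcal N(0,I_\kappa)$, and outputs a unit vector $v$. Then, with $\beta=\frac2n\sum_t\sigma_t^{-2}$,*
$$\mathbb E\exp\big(n\|Uv\|^2/512\big)\le2\cdot5^\kappa e^{3\beta}.$$

Although each answer has $\kappa$ coordinates, the exponent is of order $\kappa+\beta$ rather than $\kappa\beta$. This is what allows LapLSH to match Theorem 2.

**Theorem 3 (Privacy of LapLSH).** *For every $(q,r)$-adversary against LapLSH,*
$$D_{\rm KL}(P_0\|P_1)\le C\,r^2s\min\{n,\ \kappa+qs\}.$$
*If $0<\delta<1$, $\ell=\ln(3/\delta)$ and $n\ge4\ln(3(q+1)/\delta)$, then LapLSH provides $(\xi,\delta)$-XDP against $q$ queries, where*
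$$\xi(r)=\tfrac12\Lambda^2r^2+\Lambda r\sqrt{2\ell},\qquad \Lambda^2=C\,s\min\{n,\ \kappa+qs+\ell\}.$$
*Both claims hold even if the seed is published once the challenge has been chosen.*

For constant $\alpha$ and large $n$, the optimal parameters are $s\asymp q^{-1/3}$ and $\kappa\asymp q^{2/3}$. The case $q=0$ is also informative. It shows that when the seed is averaged, as it is for LSHRR in [14], LapLSH too has a guarantee free of the dimension.

### 6.2 Suboptimality of LSHRR

LSHRR takes signs before adding noise. A small move of the input then changes a few bits completely, instead of changing every bit slightly. This shortens the life of its seed.

**Proposition 2 (Attack on LSHRR).** *There is an absolute constant $\alpha_0>0$ with the following property. Suppose that LSHRR, with any $\kappa$ and $\varepsilon$ and any seed-independent comparator, is $\alpha_0$-accurate. If $0<r\le1$ and $n,q\ge Cr^{-3}$, then it is neither $(q,r)$-private nor $(q,r,\frac12)$-private.*

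Thus, for $n\ge q$ and accuracy $\alpha_0$, LSHRR protects a radius $O(q^{-1/3})$, whereas LapLSH protects a radius $\Theta(q^{-1/6})$.

## 7 Conclusion

We determined how the privacy of similarity hashing decays as a secret seed is reused. In high dimension, $\Theta(\alpha^4/r^6)$ queries are necessary and sufficient to break the best scheme. LapLSH attains this bound and LSHRR does not.

We have not optimized the constants, and for $(\xi,\delta)$-XDP a gap of at most $O(\log(1/\delta))$ in the radius remains. Our attack assumes a stateless scheme. It is open how much a service gains by adapting its answers to the history of all queries.

## Appendix A Proofs of the Results

We first recall three standard facts; see [5].

- **Entropy inequality.** $\mathbb E_PF\le D_{\rm KL}(P\|Q)+\ln\mathbb E_Qe^F$.
- **Gaussian Poincaré inequality.** $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|^2$ for smooth $F$ and standard normal $Z$.
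- **Chi-square tails.** The quantity $(ze^{1-z})^{m/2}$ bounds $\Pr[\chi^2_m\le zm]$ for $z<1$, and $\Pr[\chi^2_m\ge zm]$ for $z>1$.

We also use two simple observations. Since $\arcsin z\le\pi z/2$ on $[0,1]$,
$$\|u\|\le2r\|x\|\ \text{ and }\ r<\tfrac12\quad\Longrightarrow\quad d_\theta(x,x+u)\le r. \tag{3}$$
Next, say that an adversary *wins* if some event has $P_0\ge0.9$ and $P_1\le0.1$. Then $D_{\rm KL}(P_0\|P_1)\ge0.8\ln9>1$ by data processing, and $0.9>0.1e+\frac12$. So a winning $(q,r)$-adversary refutes $(q,r)$-privacy, and also $(q,r,\delta)$-privacy for every $\delta\le\frac12$.

### A.1 Proof of Theorem 2

In this subsection, $O(\cdot)$ hides absolute constants that do not depend on $K$. From (2) and $r\le\alpha\le1/8$ we obtain $T\le\frac12$ and
$$\frac mJ\le\frac2{K^2\Gamma^2},\qquad J\tau\le\frac{r^2m}K,\qquad J\tau^2\le\frac{r^2}{K^2},\qquad r^2\sqrt m\le K,\qquad m\ge\frac{K^2}{\alpha^2}. \tag{4}$$
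We take $C_1=8K^4$, so that $n\ge m$, $q\ge4J$ and $\delta r^2m\le1$. Suppose, for a contradiction, that an $\alpha$-accurate scheme is $(q,r)$-private or $(q,r,\delta)$-private.

In the *main experiment*, $B$ is a standard Brownian motion in $\mathbb R^m$ independent of $\omega$, we draw $y=A_\omega(B_1)$, and we run the descent. Let $f(z)\in[-1,1]$ be the expected result of testing $z$ against $y$, given $\omega$ and $y$. For $0\le t\le T$, define the random function
$$\Psi_t(a)=\mathbb E_Z\,f(a+\sqrt{1-t}\,Z),\qquad Z\sim\mathcal N(0,I_m).$$
It is smooth and satisfies $\partial_t\Psi+\frac12\Delta\Psi=0$. With $f$ evaluated at $a+\sqrt{1-t}\,Z$,
$$\nabla\Psi_t(a)=\frac{\mathbb E_Z[fZ]}{\sqrt{1-t}},\qquad \nabla^2\Psi_t(a)=\frac{\mathbb E_Z[f\,(ZZ^\top-I)]}{1-t}. \tag{5}$$
By the Cauchy–Schwarz inequality,
$$\|\nabla\Psi_t\|\le2,\qquad\|\nabla^2\Psi_t\|\le3,\qquad|\Delta\Psi_t|\le3\sqrt m. \tag{6}$$
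Put
$$\Phi_j=\mathbb E\,\Psi_{t_j}(B_{t_j}+u_j),\qquad w_j=\mathbb E\|\nabla\Psi_{t_j}(a_j)\|^2 .$$
We bound $\Phi_j-\Phi_{j-1}$ by treating the gradient step and the advance of time separately.

**Lemma 2 (Gradient step).** $\ \Phi_j-\mathbb E\Psi_{t_j}(a_j)\le-\frac\tau2w_j+9\tau^2\sqrt m$.

*Proof.* Condition on $\omega$, $B$, $y$ and the first $j-1$ steps. Write $\Psi=\Psi_{t_j}$ and $a=a_j$, and put
$$F(z)=\Psi(a+\tau z)-\Psi(a)-\tau\langle\nabla\Psi(a),z\rangle .$$
The heat equation gives $\mathbb EF(Z)=\frac12\int_0^{\tau^2}\mathbb E\,\Delta\Psi(a+\sqrt v\,Z)\,dv$. Hence $|\mathbb EF(Z)|\le\frac32\tau^2\sqrt m$ by (6). Also $\|\nabla F(z)\|\le3\tau^2\|z\|$, so $\operatorname{Var}F(Z)\le9\tau^4m$ by the Poincaré inequality. Thus $\mathbb E|F(Z)|\le\frac92\tau^2\sqrt m$. Since $\phi_j=\pm1$,
$$\mathbb E|F(-\phi_jZ_j)|\le\mathbb E|F(Z_j)|+\mathbb E|F(-Z_j)|\le9\tau^2\sqrt m .$$
By (5), $\mathbb E[\phi_jZ_j]=\sqrt{1-t_j}\,\nabla\Psi(a)$. So the linear term of $\Psi(a-\tau\phi_jZ_j)-\Psi(a)$ has mean at most $-\frac\tau2\|\nabla\Psi(a)\|^2$. Averaging gives the claim. ∎

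The next lemma uses the privacy of the input behind $y$.

**Lemma 3 (Tracing).** *Let $t\in[t_{j-1},t_j]$, $g_t=\nabla\Psi_t(B_t+u_{j-1})$ and $Y=(B_1-B_t)/\sqrt{1-t}$. Then*
$$\mathbb E\langle g_t,Y\rangle\le O(1/r)\,\big(\mathbb E\|g_t\|^2+m/J\big)^{1/2}.$$

*Proof.* We construct an adversary. He samples $B_{t_1},\dots,B_{t_{j-1}},B_t$ and independent standard normal vectors $V,V_0,V_1$. For $b=0,1$ he puts
$$X_b=B_t+\sqrt{1-t}\,\big(\sqrt{1-r^2}\,V+rV_b\big).$$
Each $X_b$ is standard normal. Let $\mathcal E$ be the event $\|V_0-V_1\|\le2\|X_0\|$. On $\mathcal E$ we have $d_\theta(X_0,X_1)\le r$ by (3). Moreover,
$$\Pr[\mathcal E^c]\le\Pr\big[\|V_0-V_1\|^2>3m\big]+\Pr\big[\|X_0\|^2<\tfrac34m\big]\le2e^{-cm}.$$

Outside $\mathcal E$, the adversary submits two equal inputs and outputs $0$. On $\mathcal E$, he submits $(X_0,X_1)$, calls the answer $y$, and runs $j-1$ steps of the descent. He then tests $J$ vectors $B_t+u_{j-1}+\sqrt{1-t}\,Z_i'$ against $y$, with fresh standard normal $Z_i'$ and results $\phi_i'$. He outputs
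$$S=\big\langle\hat g/\|\hat g\|,\,V_0\big\rangle,\qquad\text{where}\quad\hat g=\frac1J\sum_{i=1}^J\phi_i'Z_i' .$$
Almost surely $\hat g\ne0$. He makes at most $4J$ queries.

Let $\mathbb E_b$ refer to the experiment in which $y=A_\omega(X_b)$ is drawn and $S$ is computed whether or not $\mathcal E$ holds. Then $\bar S=S\mathbf 1_{\mathcal E}$ is distributed as the adversary's output.

For $b=1$, the vector $V_0$ is independent of $\hat g$. Hence $S\sim\mathcal N(0,1)$.

For $b=0$, we are in the main experiment with $B_1=X_0$ and $Y=\sqrt{1-r^2}\,V+rV_0$. We can write $V_0=rY+\sqrt{1-r^2}\,V^\perp$, where $V^\perp$ is standard normal and independent of $(Y,\hat g)$. Given everything that precedes the last $J$ tests, $\hat g$ has mean $\sqrt{1-t}\,g_t$ by (5), and total variance at most $m/J$. Therefore
$$\mathbb E_0\big[\|\hat g\|S\big]=r\sqrt{1-t}\;\mathbb E\langle g_t,Y\rangle,\qquad\mathbb E_0\|\hat g\|^2\le\mathbb E\|g_t\|^2+m/J .$$
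By the Cauchy–Schwarz inequality, it suffices to prove $\mathbb E_0S^2=O(1)$. The contribution of $\mathcal E^c$ is at most $(\mathbb E\|V_0\|^4\Pr[\mathcal E^c])^{1/2}=O(1)$. It remains to bound $\mathbb E_0\bar S^2$.

If the scheme is $(q,r)$-private, the entropy inequality gives
$$\tfrac14\mathbb E_0\bar S^2\le1+\ln\mathbb E_1e^{S^2/4}=1+\ln\sqrt2 .$$

Suppose instead that it is $(q,r,\delta)$-private. For $b=0$ we have $S^2\le2r^2\|Y\|^2+2\zeta^2$, where $\zeta=\langle\hat g/\|\hat g\|,V^\perp\rangle$ is standard normal. Also $\mathbb E(\|Y\|^2-2m)_+\le\mathbb E(\|Y\|^2-m)^2/(4m)=\frac12$. Hence $\mathbb E_0(\bar S^2-4r^2m)_+\le3$, and
$$\mathbb E_0\bar S^2\le3+\int_0^{4r^2m}P_0[\bar S^2>z]\,dz\le3+e\,\mathbb E_1S^2+4\delta r^2m\le7+e. \qquad ∎$$

**Lemma 4 (Advance of time).** $\ \mathbb E\Psi_{t_j}(a_j)-\Phi_{j-1}\le O(\Gamma/J)\big(\sqrt{w_j}+\sqrt{m/J}\big)$.

*Proof.* Condition on $\omega$, $y$, $B_1$, the path up to time $t_{j-1}$, and the first $j-1$ steps. This fixes $\Psi$ and $u_{j-1}$. The rest of the path is a Brownian bridge, so $dB_t=\frac{B_1-B_t}{1-t}dt+d\tilde B_t$ for a Brownian motion $\tilde B$. We apply Itô's formula and use $\partial_t\Psi+\frac12\Delta\Psi=0$. The stochastic integral has mean zero by (6), and so
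$$\mathbb E\Psi_{t_j}(a_j)-\Phi_{j-1}=\int_{t_{j-1}}^{t_j}\frac{\mathbb E\langle g_t,B_1-B_t\rangle}{1-t}\,dt .$$
Next, $g_t=\mathbb E_Z\nabla\Psi_{t_j}(B_t+u_{j-1}+\sqrt{t_j-t}\,Z)$. By (6),
$$\|g_t-\nabla\Psi_{t_j}(a_j)\|\le3\|B_{t_j}-B_t\|+3\sqrt{(t_j-t)m}.$$
Since $t_j-t\le1/J$, it follows that $(\mathbb E\|g_t\|^2)^{1/2}\le\sqrt{w_j}+6\sqrt{m/J}$. We now apply Lemma 3 and integrate over an interval of length $4\alpha/J$. ∎

*Proof of Theorem 2.* We add Lemmas 2 and 4, use
$$O(\Gamma/J)\sqrt{w_j}\le\tfrac\tau4w_j+O\big(\Gamma^2/(J^2\tau)\big),$$
and sum over $j$. By (2) and (4),
$$\Phi_J-\Phi_0+\frac\tau4\sum_{j=1}^Jw_j\le O\Big(\frac{\Gamma^2}{J\tau}+\Gamma\sqrt{\frac mJ}+J\tau^2\sqrt m\Big)=O(1/K). \tag{7}$$

We first show that the shift is short. Since $|\Phi_j|\le1$, (7) gives $\tau\sum_jw_j=O(1)$. Each $\phi_jZ_j$ is the sum of its conditional mean $\sqrt{1-t_j}\,\nabla\Psi_{t_j}(a_j)$ and a martingale difference with second moment at most $m$. Hence, by (4),
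$$\mathbb E\|u_J\|^2\le2\tau^2J\sum_jw_j+2\tau^2Jm=O(r^2m/K).$$
Let $X=B_T+\sqrt{1-T}\,Z$ for a fresh standard normal $Z$. Then
$$\Pr\big[\|u_J\|>2r\|X\|\big]\le\Pr\big[\|u_J\|^2>r^2m\big]+\Pr\big[\|X\|^2<m/4\big]=O(1/K). \tag{8}$$

Next we show that $X$ is matched. The variables $\langle X,B_1\rangle/m$, $\|X\|^2/m$ and $\|B_1\|^2/m$ have means $4\alpha$, $1$ and $1$, and variances $O(1/m)=O(\alpha^2/K^2)$. So the cosine of $X$ and $B_1$ is at least $3\alpha$, except with probability $O(1/K)$. The pair $(X,B_1)$ is independent of $\omega$. By accuracy, testing $X$ against $y$ gives a match with probability at least $0.99-O(1/K)$.

On the other hand, $X+u_J$ is not matched. Indeed, $\Phi_0$ is the expected result of testing an independent Gaussian vector against $y$. The cosine of this vector and $B_1$ has second moment $1/m$, so it is at most $\alpha$ except with probability $O(1/K)$. By accuracy, $\Phi_0\le-0.98+O(1/K)$. By (7), the same bound holds for $\Phi_J$, which is the expected result of testing $X+u_J$. So this test gives a match with probability at most $0.01+O(1/K)$.

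Now consider the adversary who runs the main experiment and submits $(X,X+u_J)$ if $\|u_J\|\le2r\|X\|$, and $(X,X)$ otherwise. The challenge is legal by (3). He then compares the answer with $y$, for a total of $2J+2\le q$ queries. By (8) and the last two paragraphs, he wins when $K$ is a sufficiently large constant. This is a contradiction. ∎

### A.2 Proofs for LapLSH

The Laplace noise can be written as
$$Z=\sqrt W\,\zeta,\qquad\zeta\sim\mathcal N(0,I_n),\quad\varepsilon^2W\sim\chi^2_{n+1}, \tag{9}$$
with $W$ and $\zeta$ independent. Indeed, this mixture has density proportional to
$$\int_0^\infty w^{-1/2}e^{-\|z\|^2/(2w)-\varepsilon^2w/2}\,dw=\frac{\sqrt{2\pi}}\varepsilon\,e^{-\varepsilon\|z\|}.$$
From the moments and lower tail of the chi-square distribution,
$$\mathbb EW\le\frac2{ns},\qquad\mathbb E\frac1W=\frac{\varepsilon^2}{n-1}\le2ns,\qquad\Pr\Big[\frac1W>4ns\Big]\le e^{-n/4}. \tag{10}$$

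*Proof of Proposition 1.* Let $\eta^2$ be the left-hand side of the hypothesis. Let $\tilde x=x+Z$ and $\tilde x'=x'+Z'$. Then $\langle\tilde x,\tilde x'\rangle$ has mean $\langle x,x'\rangle$ and variance $2\,\mathbb EW+n(\mathbb EW)^2=O(\eta^2)$. Each of $\|\tilde x\|^2$ and $\|\tilde x'\|^2$ has mean $M$ and variance
$$4\,\mathbb EW+n(n+1)(4n+6)/\varepsilon^4=O(\eta^2).$$
Given $\tilde x$ and $\tilde x'$, the Hamming distance of the hashes is binomial with parameters $\kappa$ and $d_\theta(\tilde x,\tilde x')$. Since the cosine is 1-Lipschitz,
$$\mathbb E\Big(\mathsf{Cmp}(y,y')-\frac{M\langle\tilde x,\tilde x'\rangle}{\|\tilde x\|\|\tilde x'\|}\Big)^2\le\frac{\pi^2M^2}{4\kappa}=O(\eta^2).$$
By Chebyshev's inequality, all four deviations are $O(\eta)$ with probability at least $0.99$. As $M\ge1$ and $\eta$ is small, we then have $M/(\|\tilde x\|\|\tilde x'\|)=1+O(\eta)$. So the error is $O(\eta)$, which is below $\alpha$ if $c$ is small enough. ∎

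*Proof of Lemma 1.* We may fix the algorithm's coins. We treat a Gaussian vector, then a vector on a sphere, and then the matrix.

*Step 1.* Let $g\sim\mathcal N(0,I_m)$. Suppose that an algorithm observes $y_t=\langle g,a_t\rangle+\zeta_t$ with standard normal noise, where the $a_t$ are chosen adaptively and always satisfy $\sum_t\|a_t\|^2\le\beta$. It outputs $v$ with $\|v\|\le1$. We claim that
$$\mathbb E\,e^{\langle g,v\rangle^2/8}\le\sqrt2\,e^{\beta/2}. \tag{11}$$
Put $Q=\sum_ta_ta_t^\top$ and $z=\sum_ty_ta_t$. Given $g$, the observations have density $\exp(\langle g,z\rangle-\frac12g^\top Qg)$ relative to independent standard normals. So the posterior of $g$ is $\mathcal N(\mu,(I+Q)^{-1})$ with $\mu=(I+Q)^{-1}z$. Under the prior $\mathcal N(0,\lambda I)$, the observations have density
$$p_\lambda=\det(I+\lambda Q)^{-1/2}\exp\big(\tfrac12z^\top(\lambda^{-1}I+Q)^{-1}z\big).$$
Since $\operatorname{tr}Q\le\beta$,
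$$\frac{p_2}{p_1}=\Big(\frac{\det(I+Q)}{\det(I+2Q)}\Big)^{1/2}\exp\big(\tfrac12\mu^\top(I+Q)(I+2Q)^{-1}\mu\big)\ge e^{-\beta/2}e^{\|\mu\|^2/4}.$$
This ratio has mean 1 under $p_1$, so $\mathbb Ee^{\|\mu\|^2/4}\le e^{\beta/2}$. Given the observations, $\langle g-\mu,v\rangle$ is a centered normal variable with variance at most 1. Now (11) follows from $\langle g,v\rangle^2\le2\|\mu\|^2+2\langle g-\mu,v\rangle^2$.

*Step 2.* Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, and let $\mathbb E_\varrho$ refer to the same algorithm run with $g=\varrho\theta$. For $F=\exp(m\langle\theta,v\rangle^2/64)$, we claim that
$$\mathbb E_{\sqrt m}F\le2e^{3\beta}. \tag{12}$$
This is clear for $m<16$. Let $m\ge16$ and $|\varrho-\sqrt m|\le2$, so that $\varrho^2\ge m/4$. The likelihood ratio of radius $\sqrt m$ to radius $\varrho$ is
$$\exp\Big(\sum_t\big(h_t\zeta_t-\tfrac12h_t^2\big)\Big),\qquad h_t=(\sqrt m-\varrho)\langle\theta,a_t\rangle .$$
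Its square is a mean-one exponential martingale multiplied by $\exp(\sum_th_t^2)\le e^{4\beta}$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_{\sqrt m}F)^2\le e^{4\beta}\,\mathbb E_\varrho F^2\le e^{4\beta}\,\mathbb E_\varrho\,e^{\langle g,v\rangle^2/8}.$$
Now let $\varrho$ be distributed as the norm of a standard normal vector. Then $\mathbb E(\varrho-\sqrt m)^2\le\mathbb E(\varrho^2-m)^2/m=2$, so $|\varrho-\sqrt m|\le2$ with probability at least $\frac12$. Averaging and using (11), we get $(\mathbb E_{\sqrt m}F)^2\le2\sqrt2\,e^{9\beta/2}$. This implies (12).

*Step 3.* Fix a unit vector $a\in\mathbb R^\kappa$. Condition on $(I-aa^\top)U$ and on the components of the noise orthogonal to $a$. Then $\theta=U^\top a$ is uniform on the unit sphere of a fixed subspace of dimension $m=n-\kappa+1\ge n/2$. Let $\Pi$ be the projection to this subspace.

The remaining component of the $t$-th answer, divided by $\sigma_t$, is $\langle\sqrt m\,\theta,a_t\rangle$ plus standard normal noise, where $a_t=\Pi x_t/(\sigma_t\sqrt m)$. We have $\sum_t\|a_t\|^2\le\beta$. So (12), applied to $\Pi v$, gives
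$$\mathbb E\exp\big(n\langle a,Uv\rangle^2/128\big)\le2e^{3\beta}.$$
The unit sphere of $\mathbb R^\kappa$ has a $\frac12$-net with at most $5^\kappa$ points, and $\|Uv\|\le2\max_a\langle a,Uv\rangle$ over this net. Summing over the net proves the lemma. ∎

*Proof of Theorem 3.* Suppose first that $\kappa\le n/2$. Write $G=LU$ with $L=(GG^\top)^{1/2}$. By rotational invariance, $U$ is uniform among matrices with orthonormal rows and is independent of $L$. By (9), a hash of $x$ can be generated as
$$\operatorname{sign}\big(L(Ux+\sqrt W\zeta)\big),\qquad\zeta\sim\mathcal N(0,I_\kappa).$$
Let $W_1,\dots,W_q$ be the scales for the hash queries before the challenge, and let $W_*$ be the scale for the challenge.

We enlarge the adversary's view so that it consists of his coins, $L$, $U$, all these scales, the vectors $Ux+\sqrt W\zeta$ for the queries before the challenge, and the vector $Ux_b+\sqrt{W_*}\zeta$. The original view, including the seed and all later answers, is a post-processing of this one. Only the last vector depends on $b$. Given the rest, the privacy loss for $b=0$ is $\mathcal N(\mu^2/2,\mu^2)$, where
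$$\mu^2=\frac{\|U(x_0-x_1)\|^2}{W_*}\le\frac{\pi^2r^2\|Uv\|^2}{W_*}.$$
Here $v$ is a unit vector parallel to $x_0-x_1$. Given $L$ and the scales, Lemma 1 applies to $v$ with $\beta=\frac2n\sum_t1/W_t$.

For the first claim, Jensen's inequality bounds the conditional mean of $\|Uv\|^2$ by $C(\kappa+\beta)/n$. By (10), $\mathbb E\beta\le4qs$, and $W_*$ is independent of $\beta$. Hence
$$D_{\rm KL}(P_0\|P_1)\le\tfrac12\mathbb E\mu^2\le Cr^2s(\kappa+qs).$$

For the second claim, (10) shows that all $q+1$ scales satisfy $1/W\le4ns$, except with probability $\delta/3$. In that case $\beta\le8qs$. By Lemma 1 and Markov's inequality, $\mu^2\le Cr^2s(\kappa+qs+\ell)$ except with a further probability $\delta/3$. Finally, the loss exceeds $\mu^2/2+\mu\sqrt{2\ell}$ with probability at most $e^{-\ell}=\delta/3$. A loss that exceeds $\xi(r)$ with probability at most $\delta$ gives $P_0[\mathcal S]\le e^{\xi(r)}P_1[\mathcal S]+\delta$.

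For arbitrary $\kappa$, the same argument applies with $L=G$ and $U=I_n$, using $\|Uv\|=1$ instead of Lemma 1. It gives both claims with $n$ in place of $\kappa+qs$ and $\kappa+qs+\ell$, even if the seed is public from the start. When $\kappa>n/2$, these bounds already imply the stated ones after doubling $C$. ∎

### A.3 Proof of Theorem 1

*Part 1.* Two queries suffice at radius $\alpha$. The adversary hashes the basis vector $e_1$ and submits
$$x_0=2\alpha e_1+\sqrt{1-4\alpha^2}\,e_2,\qquad x_1=e_2 .$$
Their distance is $\arcsin(2\alpha)/\pi\le\alpha$. He compares the answer with the hash of $e_1$, and wins with the event that the result exceeds $\alpha$.

Let $r_1=\max\{(C_1\alpha^4/q)^{1/6},(C_1\alpha^2/n)^{1/4}\}$, so that $r_1\ge R$. If $r_1\le\alpha$, then Theorem 2 applies at radius $r_1$ for all $\delta\le R^2/(C_1\alpha^2)$. Otherwise we use the two-query attack. In both cases privacy fails at radius $\min\{\alpha,r_1\}\le C_1R$, and hence at every larger radius.

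*Part 2.* For a large absolute constant $K_0$, put
$$p=\min\Big\{\max\{1,(q\alpha^2)^{1/3}\},\ \sqrt{n\alpha^2},\ n\alpha^2\Big\},\qquad s=\frac{K_0}p,\qquad\kappa=\Big\lceil\frac{K_0(1+p)^2}{\alpha^2}\Big\rceil .$$
Then $R^{-2}=\max\{1,p\}/\alpha^2$. Each of the three terms in Proposition 1 is at most $\alpha^2/K_0$, so LapLSH is $\alpha$-accurate. There are three cases for $p$.

- If $p=\max\{1,(q\alpha^2)^{1/3}\}$, then $s\le K_0$ and $q\le p^3/\alpha^2$. Hence $s(\kappa+qs)=O(p/\alpha^2)$.
- If $p=\sqrt{n\alpha^2}$, then $sn=K_0p/\alpha^2$.
- If $p=n\alpha^2$, then $sn=K_0/\alpha^2$.

In every case, Theorem 3 gives $D_{\rm KL}(P_0\|P_1)=O(r^2/R^2)$ and $\Lambda^2=O(R^{-2}+\ell)$. The divergence is at most 1 for $r=cR$, and $\xi(r)\le1$ for $r=c\min\{R/\sqrt\ell,1/\ell\}$. ∎

### A.4 Proof of Proposition 2

Let $K=\alpha_0^{-2}$ be a large constant. As in A.1, the constants in $O(\cdot)$ and $c$ do not depend on $K$. Put $\gamma=\tanh(\varepsilon/2)$, so that a hash of $x$ has mean $\gamma H(x)$ given the seed. Let $k=\lceil K^2r^{-3}\rceil$. We use $3k$ queries and $k+1$ dimensions.

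*Step 1: accuracy forces $\kappa\gamma^4\ge K$.* Take two fixed inputs with inner product $\rho$. The $\kappa$ pairs of output signs $(y_i,y_i')$ are independent, each with distribution
$$\tfrac14\big(1+y_iy_i'\,\gamma^2\tfrac2\pi\arcsin\rho\big).$$
Bounding the KL divergence of each pair by its $\chi^2$-divergence, we find that the divergence between the cases $\rho=2\alpha_0$ and $\rho=0$ is at most $4\kappa\gamma^4\alpha_0^2$. The comparator distinguishes these cases with error at most $0.01$ and without the seed. So the divergence is at least $0.98\ln99>4$.

*Step 2: choosing the challenge.* Let $D=d_{\mathcal V}(H(x_0),H(x_1))$. We find a legal challenge such that, except with probability $0.01+O(1/K)$,
$$\gamma^2D\ge cK\qquad\text{and}\qquad D\ge c\kappa r. \tag{13}$$
If $r\kappa\gamma^2\ge K$, then any fixed pair at distance $r$ works, because $D$ is binomial with mean $\kappa r\ge K$.

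Otherwise $\kappa<K/(r\gamma^2)$, and Step 1 gives $\gamma^2>r$. Put $\nu=\gamma\sqrt{k/\kappa}$. Then $\nu^2>r^3k/K\ge K$. The adversary hashes the basis vectors $e_1,\dots,e_k$, receives $y_1,\dots,y_k$, and forms
$$v=\frac1{\sqrt{k\kappa}}\sum_{t=1}^k\Big(\sum_{i=1}^\kappa y_{t,i}\Big)e_t .$$
The pairs $(G_{it},y_{t,i})$ are independent and identically distributed, with $\mathbb Ey_{t,i}=0$ and $\mathbb E[G_{it}y_{t,i}]=\gamma\sqrt{2/\pi}$. Hence $\mathbb E\|v\|^2=1$, and each $(Gv)_i$ has mean $\sqrt{2/\pi}\,\nu$ and variance at most 1. By Markov's and Chebyshev's inequalities, except with probability $0.01+O(1/K)$, we have $\|v\|\le10$ and at least $\kappa/2$ indices satisfy $(Gv)_i\ge\nu/2$.

If $\|v\|\le10$, the adversary submits the pair $e_{k+1}\pm\frac r{10}v$, whose angular distance is at most $2r/\pi$. Otherwise he submits two equal inputs. The $i$-th signs of the pair differ whenever $|G_{i,k+1}|<\frac r{10}|(Gv)_i|$, and column $k+1$ of $G$ is independent of $v$ and $Gv$. So $D$ dominates a binomial variable with mean at least $c\kappa\min\{1,r\nu\}$. We have $\min\{1,r\nu\}\ge r$ and
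$$\gamma^2\kappa\min\{1,r\nu\}=\min\big\{\kappa\gamma^2,\ r\gamma\sqrt{k\kappa\gamma^4}\big\}\ge K .$$
Chebyshev's inequality now gives (13).

*Step 3: guessing the bit.* The adversary hashes each of $x_0$ and $x_1$ a further $k$ times, obtaining averages $\bar y_0$ and $\bar y_1$. Let $y$ be the answer to the challenge. Given $G$ and the pair, the statistic $\langle y,\bar y_0-\bar y_1\rangle$ has mean $(-1)^b\,2\gamma^2D$ and variance at most $4\gamma^2D+2\kappa/k$. Under (13), its sign differs from $(-1)^b$ with probability at most
$$\frac1{\gamma^2D}+\frac{\kappa}{2k\gamma^4D^2}=O\Big(\frac1K+\frac1{kr^2\kappa\gamma^4}\Big)=O(1/K).$$
For sufficiently large $K$, the adversary wins. ∎
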